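# On the Worst-Case Behaviour of Active Set Algorithms for Control Allocation with One or Two Virtual Controls

Claude

*Autonomous unpublished manuscript*

Abstract— **Two active set algorithms for weighted least squares control allocation are analyzed: the classical primal algorithm and Schofield's saturating modification. Both release the constraint with the most negative multiplier. Exact arithmetic and positive diagonal weights are assumed. With $n$ actuators and one virtual control, the modified algorithm stops within $n+1$ iterations when started from an empty working set. On a badly scaled family of problems with one virtual control, the classical algorithm needs more than $2^{n/3}$ iterations, and so do both algorithms when hotstarted after a step in the virtual control. With two virtual controls, it is PSPACE-complete to decide whether the modified algorithm terminates from an empty working set.**

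## I. INTRODUCTION

A control allocator distributes a few demanded forces and moments, the virtual controls, among a larger number of bounded actuators. Härkegård [1] proposed solving the resulting least squares problem with the classical primal active set algorithm. Schofield [2] modified that algorithm so that several constraints can enter the working set at once, with the aim of making hotstarting unnecessary. He also stated a bound of $2n-1$ iterations for $n$ variables.

Related methods are known to behave badly on general problems. Exponential examples go back to Klee and Minty [3] for the simplex method, and were given in [4] for Wolfe's method. Disser and Mosis [5] recently obtained one for the Lawson–Hanson nonnegative least squares algorithm. Predicting the path of a method is PSPACE-hard in several cases [5], [6], [7], and primal-dual methods that exchange many constraints at once can cycle [8].

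In those lower bounds, however, the number of rows coupling the variables grows with the problem. Actuators are coupled only through the $k$ virtual controls, and for fixed $k$ the allocation problem can be solved in a linear number of arithmetic operations [9]. It is therefore natural to ask whether a small $k$ also limits the iteration counts of the two algorithms compared in [2], and whether a cold start can be much better than a hot one.

Both questions are answered in this paper. For $k=1$, the cold-started modified algorithm needs at most $n+1$ iterations (Proposition 1). The classical algorithm can need exponentially many, as can the hotstarted modified algorithm (Proposition 2). The examples are badly scaled, but their Hessian is only the identity plus a matrix of rank one. For $k=2$, the cold-started modified algorithm can simulate any polynomial-space computation, and its termination is PSPACE-complete (Proposition 3).

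## II. CONTROL ALLOCATION

The weighted least squares formulation is

$$
\min_{\underline u\le u\le\overline u}\; q(u)=\tfrac12\|W_u(u-u_d)\|_2^2+\tfrac{\gamma}{2}\|W_v(Bu-v)\|_2^2 \tag{1}
$$

where $B\in\mathbb R^{k\times n}$, $\gamma>0$, $\underline u_j<\overline u_j$, and $W_u,W_v$ are diagonal with positive diagonal entries. The solution $u^*$ is unique. The gradient of $q$ is denoted by $g$.

In complexity statements, the input consists of the rational data $B$, $v$, $u_d$, $\underline u$, $\overline u$, $W_u^2$ and $\gamma W_v^2$. Arithmetic is exact throughout.

## III. ACTIVE SET ALGORITHMS

### A. The Classical and Modified Algorithms

A working set holds some variables at specified bounds. These variables are *bound*, and the others are *free*. The *pull* of a variable is $-g_j$ at its lower bound and $g_j$ at its upper bound. It is the negative of the Lagrange multiplier, so a positive pull violates the Karush-Kuhn-Tucker (KKT) conditions.

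One iteration of either algorithm is as follows.

1. Compute the minimizer $z$ of $q$ over the free variables, ignoring their bounds.
2. If $z$ is feasible, set $u=z$. Stop if no bound variable has positive pull. Otherwise release the one with the largest pull, breaking ties by index.
3. If $z$ is infeasible:
   - *Classical algorithm:* move from $u$ towards $z$ as far as the bounds allow, and add a blocking constraint.
   - *Modified algorithm:* set $u=\operatorname{sat}(z)$, the componentwise projection onto the box. Add every free variable that is now at a bound and has nonpositive pull at $u$.

These are Algorithms 1 and 2 of [2]. As described there, step 3 only enlarges the working set.

A *cold start* uses the midpoint of the box and the empty working set. A *hot start* uses the solution and working set of a preceding problem. The run of the modified algorithm depends only on its initial working set.

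### B. Basic Properties

*Lemma 1:* If $z$ is infeasible, the modified algorithm adds at least one of the constraints violated by $z$.

*Proof:* Put $e=\operatorname{sat}(z)-z\ne0$. Since $g_j(z)=0$ for free $j$,

$$\sum_j e_j\,g_j(\operatorname{sat}(z))=e^T(\nabla^2q)\,e>0 .$$

Some term is positive, and the corresponding variable has negative pull. ■

A variable will be called *wide* if it is initially free and lies strictly between its bounds in every $z$ for which it is free. Such a variable is never added.

*Lemma 2:* Suppose that variable $j$ is released, and that all other variables are bound except possibly one wide variable. Regard $g_j$ as a function of $u_j$, with the wide variable at its minimizing value. If this function has the same nonzero sign at both bounds of $u_j$, then the next iteration of either algorithm binds $j$ at its opposite bound and adds nothing else.

*Proof:* The function is affine and increasing, and the pull was positive. Its zero $z_j$ therefore lies strictly beyond the opposite bound. This is the only violated bound, so it blocks the classical step. The modified algorithm adds it by Lemma 1. ■

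Such a pair of iterations will be called a *flip*.

## IV. ONE VIRTUAL CONTROL

### A. Convergence of the Modified Algorithm

For $k=1$, the sign test in step 3 never makes a mistake after a cold start. The argument is related to the variable fixing method of Bitran and Hax [10] for problems with one equality constraint.

*Proposition 1:* If $k=1$, the cold-started modified algorithm releases no variable and returns $u^*$ within $n+1$ iterations.

*Proof:* Absorb the weights, so that

$$q=\tfrac12\sum_j d_j(u_j-u_{d,j})^2+\tfrac12r^2,\qquad r=\sum_j b_ju_j-v .$$

Put $\phi_j(r)=u_{d,j}-b_jr/d_j$. Then $g_j=d_j(u_j-\phi_j(r))$. The KKT conditions read $u_j^*=\operatorname{sat}_j\phi_j(r^*)$, where $r^*$ is the residual at $u^*$.

Assume inductively that all bound variables have their optimal values. The function

$$G(r)=\sum_{j\text{ free}}b_j\operatorname{sat}_j\phi_j(r)+\sum_{j\text{ bound}}b_ju_j^*-v$$

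is nonincreasing and satisfies $G(r^*)=r^*$. Let $r_z$ and $r_u$ be the residuals at $z$ and $u=\operatorname{sat}(z)$. Since $z_j=\phi_j(r_z)$ for free $j$, it follows that $r_u=G(r_z)$. Hence $r^*$ lies between $r_z$ and $r_u$.

If $j$ is added at its lower bound, then $\phi_j(r_z)\le\underline u_j$, and the sign test gives $\phi_j(r_u)\le\underline u_j$. As $\phi_j$ is affine, $\phi_j(r^*)\le\underline u_j$, and so $u^*_j=\underline u_j$. Upper bounds are symmetric. This completes the induction.

By Lemma 1, a feasible $z$ occurs within $n+1$ iterations. It minimizes $q$ over an affine set containing $u^*$. Thus $z=u^*$ and the algorithm stops. ■

### B. An Exponential Lower Bound

*Proposition 2:* For every $m\ge1$ there is a problem (1) with $k=1$, $n=3m+1$, $W_u=I$, $W_v=\gamma=1$ and rational entries of $O(n^2)$ bits, on which each of the following runs takes more than $2^{m+2}$ iterations:

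(a) either algorithm, hotstarted from the solution of a problem that differs only in $v$;

(b) the cold-started classical algorithm.

As in [3], the construction doubles the work at each level and uses scaling to control the selection rule. Here all communication between levels has to pass through one scalar residual, which is achieved by reflecting every second level.

*Proof:* Index the variables by $j=0,\dots,3m$. Put $K=9^{m+1}$, and let $B$ have entries $b_j=(4K)^{3m+1-j}$. Write $x_j=b_ju_j$ and $u_{d,j}=b_j\theta_j$. Then

$$g_j=b_j\left(r-\theta_j+x_j/b_j^2\right),\qquad r=\sum_jx_j-v. \tag{2}$$

Take $v=0$, $x_0\in[-2K^2,0]$ and $\theta_0=K^2$. The other variables form levels $i=1,\dots,m$. If $m-i$ is even, level $i$ has the following data, with $a=9^i$:

| $j$ | range of $x_j$ | $\theta_j$ |
|---|---|---|
| $3i-2$ | $[-a,0]$ | $-3a/2$ |
| $3i-1$ | $[-2a,0]$ | $a/2$ |
| $3i$ | $[0,a]$ | $a/2$ |

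If $m-i$ is odd, the level is *reflected*: its ranges and thresholds are multiplied by $-1$. Let $\Delta_i$ be the sum of the three $x_j$ in level $i$, so that $|\Delta_i|\le3\cdot9^i$. Let $V$ be the vertex with $x_0=0$ and all other variables at their lower bounds.

*Selection rule.* Consider any vertex with $x_0=0$. There $r$ is an integer with $|r|<3K/8$, so variable $0$ has negative pull. For $j\ge1$, the threshold $\theta_j$ is half an odd integer, $|\theta_j|\le K/6$, and $|x_j|/b_j^2<1/4$. By (2), $g_j$ has the sign of $r-\theta_j$, and

$$b_j/4<|g_j|<Kb_j .$$

Since $Kb_{j+1}=b_j/4$, the algorithms release the variable of *least index* with positive pull. By Lemma 2, this variable flips whenever $r-\theta_j$ has the same sign at both ends of its range.

*Recursion.* The following claim is proved by induction on $i$. Suppose that all variables are bound, that $x_0=0$, and that $\Delta_l=0$ for $l>i$. Suppose also that levels $1,\dots,i$ are entirely at their lower bounds, or entirely at their upper bounds if level $i$ is reflected. Then the run continues with $N_i\ge4(2^i-1)$ flips in these levels, after which none of their variables has positive pull.

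The case $i=0$ is empty. By symmetry, level $i$ may be assumed not to be reflected. The levels below $i$ contribute less than $3a/8$ to $r$ in modulus, and their thresholds have modulus at most $a/6$. This has three consequences:

- The sign of $r-\theta_{3i-2}$ is that of $\Delta_i+3a/2$.
- For $j=3i-1$ and $j=3i$, $r<\theta_j$ whenever $\Delta_i\le0$.
- Whenever $\Delta_i\le-a$, the residual is below all thresholds of the lower levels. Their variables then flip to their upper bounds before level $i$ moves again.

Initially $\Delta_i=-3a$. The run proceeds as follows.

1. The lower levels go to their upper bounds.
2. Variable $3i-2$ flips up, giving $\Delta_i=-2a$.
3. Variable $3i-1$ flips up, giving $\Delta_i=0$. Level $i-1$ is reflected, so the induction hypothesis yields $N_{i-1}$ flips.
4. Variable $3i-2$ flips down, giving $\Delta_i=-a$. The lower levels return to their upper bounds.
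5. Variable $3i$ flips up, giving $\Delta_i=0$. Another $N_{i-1}$ flips follow.

None of the four flips in level $i$ changes the sign of its own $r-\theta_j$, and at the end all three pulls in that level are negative. Thus $N_i\ge2N_{i-1}+4$, which proves the claim. From $V$, with all variables bound, either algorithm consequently takes $2N_m+1>2^{m+2}$ iterations.

*Hot start.* For $v=-K$, the residual at $V$ lies between $5K/8$ and $2K$. By (2), all pulls are strictly negative. Hence $V$ is optimal and every variable is in the final working set. Changing $v$ to $0$ proves (a).

*Cold start.* It suffices to show that the classical algorithm reaches $V$ with all variables bound. While variable $0$ is free, (2) gives

$$r_z=\frac{\sum_{j\text{ free}}b_j^2\theta_j+\sum_{j\text{ bound}}x_j}{1+\sum_{j\text{ free}}b_j^2}.$$

This is a weighted mean of $K^2$, with weight above $3/4$, and numbers of modulus below $K$. Therefore $K^2/2+K<r_z\le K^2$.

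Each free $x_j$ with $j\ge1$ thus has target value $b_j^2(\theta_j-r_z)<-8K^4$. As long as such a variable exists, the step length is less than $1/(7K^3)$. Since $|r_z-r|<4K^2$, the step changes $r$ by less than $1$.

Over at most $3m$ such steps, the $x_j$ with $j\ge1$ only decrease, by less than $K$ in total. Hence $x_0=r-\sum_{j\ge1}x_j$ moves by less than $3m+K$ from its initial value $-K^2$, and does not reach a bound. The first $3m$ iterations therefore add the lower bounds of variables $1,\dots,3m$. The next target for $x_0$ is positive, so its upper bound is added. This proves (b). ■

## V. TWO VIRTUAL CONTROLS

A discrete machine is first shown to be capable of polynomial-space computation. It is then embedded in a problem with $k=2$.

### A. Flip Machines

A *flip machine* has finitely many switches $j$. Each has a rational slope $p_j$, weight $w_j$ and two intercepts $h_j^+,h_j^-$, with $p_jw_j>0$. There is also a stop action $S$, with slope $p_S$ and intercept $h_S^+$.

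The state consists of a sign $s_j$ for each switch and a phase $\sigma=\pm1$. Initially all $s_j=-1$ and $\sigma=1$. Put

$$Y=-\frac\sigma2\sum_jw_js_j .$$

At each step, the available action with the highest score is executed. The actions are:

- flipping a switch with $s_j=-\sigma$ to $s_j=\sigma$, with score $h_j^\sigma+p_jY$;
- stopping, available only if $\sigma=1$, with score $h_S^++p_SY$;
- changing $\sigma$ to $-\sigma$, always available, with score $0$.

Flipping $j$ lowers $Y$ by $w_j$. The machine is *regular* if the winning score always exceeds the others by at least $1/2$ during its run.

*Lemma 3:* For any language in PSPACE, one can compute in polynomial time, from a word, a regular flip machine that stops if and only if the word is in the language.

*Proof:* *Boolean network.* Take a deterministic polynomial-space Turing machine for the language, with absorbing accepting configurations and a nonaccepting initial configuration. Encode configurations with a flag bit indicating acceptance. The successor map has a polynomial-size layered circuit, in which each gate is the AND or OR of two possibly negated values from the preceding layer.

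Let the first layer read the last. Initialize the last layer with the initial configuration, and the others with the values computed from it. When all gates are updated synchronously, the last layer passes through the successive configurations, with repetitions.

After complementing gates where necessary, all initial values are $1$. Acceptance then means that the flag eventually becomes, and stays, $0$. A gate with inputs $\xi,\xi'$ outputs $1$ exactly when

$$\pm\xi\pm\xi'>\theta \tag{3}$$

for suitable signs and some $\theta\in\{\pm\frac12,\pm\frac32\}$.

*Instruction lists.* For each connection in the network and each $\sigma$, introduce a *wire*, consisting of two switches of weights $1$ and $-1$. It is written in phase $\sigma$ and read in phase $-\sigma$. It holds $1$ if both switches are at $\sigma$, and $0$ if both are at $-\sigma$. The flag has one additional output wire, written in phase $-1$. Initially the wires to be read hold $1$, and those to be written hold $0$.

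Let $\pi$ be the contribution of the wires to $Y$. It vanishes when the two switches of every wire agree. The instruction $(j,\theta)$ means "execute action $j$ if it is available and $\pi>\theta$". It is called unconditional if $\theta=-7/2$. The list for phase $\sigma$ treats the gates one at a time:

1. For each input wire, give an unconditional instruction for one switch. Use the switch of weight $-1$ if the input has a plus sign in (3), and the other switch otherwise. The switch is available exactly when the wire holds $1$. Afterwards $\pi$ equals the left side of (3).
2. For each output wire, give instructions with the gate's threshold, first for the switch of weight $-1$ and then for its partner. The first flip raises $\pi$, so both flip or neither does.
3. Give unconditional instructions for the remaining switches of the input wires. These wires then hold $0$, and $\pi=0$.

In phase $1$, the additional wire is treated in the same way as a single input with a minus sign, with step 2 replaced by $(S,-\frac12)$.

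Each wire switch occurs once in each list, and $|\pi|\le3$ throughout. Each list performs one synchronous update. Executing the two lists alternately therefore leads to a stop exactly when the word is accepted.

*Scores.* Give the wire switches and $S$ distinct nonzero multiples of $10$ as *addresses*. Each switch receives an address with the sign of its weight. An action with address $a$ is given slope $a+1$.

Insert empty instructions, with new nonzero multiples of $10$ as addresses, until the signs alternate along each list. Let $a_1,\dots,a_T$ be the addresses in the list for phase $\sigma$, and put $a_{T+1}=0$. For each $t\le T$, add a *clock switch* with slope $a_t$ and weight $a_t-a_{t+1}$. Every slope now has the same sign as its weight.

In phase $\sigma$, give the clocks of the other list intercepts so large and so far apart that they all flip first, with the required margin. Provided all clocks were available at the start of the phase, $Y-\pi$ is then a known constant. Let $\hat Y$ be $Y$ shifted by a constant so that $\hat Y=a_1+\pi$ at this moment.

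Put $L_a=a\hat Y-a^2/2$. Choose the remaining intercepts for phase $\sigma$ so that

- clock $t$ has score $L_{a_t}$;
- the action in an instruction $(j,\theta)$ with address $a$ has score $L_a+\hat Y-a-\theta$.

The phase change has score $L_0=0$, and is regarded as having address $0$.

Suppose that $\hat Y=a_t+\pi$. For any other address $a$, put $D=|a-a_t|\ge10$. Then

$$L_{a_t}-L_a\ge D(D/2-3)\ge2D,\qquad \hat Y-a-\theta\le D+\tfrac{13}2 .$$

Thus every score at another address is at least $7/2$ below $L_{a_t}$. The score of instruction $t$ differs from that of clock $t$ by $\pi-\theta$, which is half an odd integer. The instruction is therefore carried out as specified. Clock $t$ flips next, giving $\hat Y=a_{t+1}+\pi$.

At $a_{T+1}=0$ the phase changes, and all clocks are available again. The machine is thus regular and executes the two lists alternately. All its data are computable in polynomial time. ■

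### B. Termination of the Modified Algorithm

*Proposition 3:* For problems (1) with rational input and $k=2$, deciding whether the cold-started modified algorithm terminates is PSPACE-complete.

*Proof:* There are $3^n$ working sets, and each determines its successor in polynomial time. Simulating at most $3^n$ iterations decides termination in polynomial space.

For hardness, take a regular flip machine from Lemma 3. A problem is constructed on which the algorithm terminates exactly when the machine stops.

*Construction.* Put $\eta=1/25$ and

$$x=\sum_{j\ne0}\beta_ju_j,\qquad y=\sum_{j\ne0}\alpha_ju_j,\qquad \zeta=x-2y+2(2+\eta)u_0 ,$$

$$q=\tfrac12\left(x^2+\eta y^2+\zeta^2\right)+\sum_{j\ne0}\left(\tfrac12d_ju_j^2-c_ju_j\right).$$

For positive $d_j$ this has the form (1) with $k=2$, up to a constant, because

$$x^2+\eta y^2+\zeta^2=2\big(x-y+(2+\eta)u_0\big)^2+(2+\eta)(y-2u_0)^2+2\eta(2+\eta)u_0^2 .$$

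For $j\ne0$,

$$g_j=\beta_jx+\eta\alpha_jy+(\beta_j-2\alpha_j)\zeta+d_ju_j-c_j . \tag{4}$$

The variable $u_0$ will be wide, so $\zeta=0$ at every $z$. The other variables are listed below, with $h_S^-=0$.

| variable | $\beta_j$ | $\alpha_j$ | $d_j$ | $c_j$ | bounds |
|---|---|---|---|---|---|
| switch $j$ | $5+\varepsilon^3(h_j^++h_j^-)/32$ | $\varepsilon p_j$ | $\varepsilon^4$ | $\varepsilon^3(h_j^+-h_j^-)/2$ | $\pm\varepsilon w_j/(2\eta p_j)$ |
| $S$ | as for a switch | $\varepsilon p_S$ | $\varepsilon^4$ | as for a switch | $0,\ 2$ |
| $A$ | $4$ | $0$ | $4$ | $0$ | $\pm3$ |
| $T_+$ | $10$ | $10$ | $\varepsilon^4$ | $40$ | $\pm\varepsilon^4$ |
| $T_-$ | $10$ | $10$ | $\varepsilon^4$ | $-40$ | $\pm\varepsilon^4$ |
| $E$ | $5$ | $0$ | $\varepsilon^4$ | $0$ | $\pm4/5$ |
| $H$ | $1/10$ | $0$ | $\varepsilon^4$ | $40$ | $0,\ 1000$ |
| $Z$ | $\beta_Z$ | $\alpha_Z$ | $1$ | $M(1+\beta_Z+\eta\alpha_Z)$ | $-1,\ 0$ |

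Here

$$\beta_Z=1+\sum_{j\ne0,Z}\frac{\beta_j(\beta_j+\eta\alpha_j)}{d_j},\qquad
\alpha_Z=1+\sum_{j\ne0,Z}\frac{\alpha_j(\beta_j+\eta\alpha_j)}{d_j}.$$

The variables $A,T_\pm,E$ carry out phase changes, $Z$ initializes the run, and $H$ ends it.

First $\varepsilon>0$ is chosen small, then $M$ large, and finally the bounds on $u_0$ large enough to make it wide. All can have polynomial bit length. Indeed, the constants in the $\varepsilon$-estimates below are polynomially bounded in the size and data of the machine. Cramer's rule bounds the terms independent of $M$, and then bounds $z_0$ over all working sets.

*Representation of a state.* A machine state $(s,\sigma)$ is represented by a working set in which only $u_0$ is free,

$$u_A=-3\sigma,\qquad u_E=-4\sigma/5,\qquad u_S=u_H=u_Z=0,$$

and each switch is at the bound with sign $s_j$. The variables $T_\pm$ may be at either bound. At the corresponding $z$,

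$$x=-16\sigma+O(\varepsilon),\qquad y=-\sigma\varepsilon^2Y/\eta+O(\varepsilon^4). \tag{5}$$

For large $M$, the pull of $Z$ at its upper bound is negative at every feasible $z$. Once added there, it is never released.

*Initialization.* Here $O(1)$ refers to $M\to\infty$ with $\varepsilon$ fixed. Substitution in (4) shows that the unconstrained minimizer has $x=M+O(1)$, $y=M+O(1)$ and

$$z_Z=M+O(1),\qquad z_j=-M(\beta_j+\eta\alpha_j)/d_j+O(1)\quad(j\ne0,Z).$$

Thus $Z$ violates its upper bound, and every $j\ne0,Z$ violates its lower bound. Saturation leaves $u_0$ unchanged, so $\zeta=M+O(1)$ at the saturated point. There

$$g_j=(\beta_j-2\alpha_j)M+O(1)\quad(j\ne0,Z),\qquad g_Z=-\big(1+(2+\eta)\alpha_Z\big)M+O(1).$$

Now $\alpha_Z=1+\varepsilon^{-4}(208+O(\varepsilon))>0$. Also, $\beta_j-2\alpha_j>0$ for all $j\ne0,Z$ except $T_\pm$. All variables other than $u_0$ and $T_\pm$ are therefore added.

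While one of $T_\pm$ remains free, $z$ cannot be feasible, since its gradient would then be $-160\mp40+O(\varepsilon)\ne0$. By Lemma 1, both are added within two further iterations. The working set now represents the initial machine state.

In the rest of the proof, numerical values are given up to $O(\varepsilon)$ and follow from (4).

*Selecting an action.* Consider a represented state. If $T_+$ or $T_-$ is at the bound with sign $-\sigma$, its pull is $120$ or $200$. The pull of $E$, of each available switch, and of $S$ when available is $80$. The pull of $A$ is $76$, and that of $H$ is at most $41.6$. All other pulls are negative.

By Lemma 2, $T_\pm$ first flip, where necessary, to their bounds with sign $\sigma$. For an available switch or stop action $j$, equations (4) and (5) then give

$$\operatorname{pull}(j)-\operatorname{pull}(E)=\varepsilon^3\left(h_j^\sigma+p_jY\right)+O(\varepsilon^4).$$

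By regularity, the algorithm releases the variable corresponding to the winning action, with $E$ standing for the phase change. If this is a switch, its gradient is $-80\sigma$ at both bounds. It flips, and the next machine state is represented.

*Changing phase.* If $E$ is released, it flips, because its gradient changes only from $-80\sigma$ to $-40\sigma$. Now $x=-8\sigma$. The pull of $A$ is $44$ and all others are at most $40.8$, so $A$ is released.

The next $z$ satisfies $u_A=-x$ and $x=4u_A+4\sigma$. Hence $u_A=-4\sigma/5$, which is feasible. Let $T$ be the one of $T_\pm$ with $c_T=-40\sigma$. Its pull is $48$ and all others are at most $40.08$, so $T$ is released.

The next $z$ solves

$$u_A=-x,\qquad x+\eta y=-4\sigma,\qquad x=4u_A+10u_T+4\sigma,\qquad y=10u_T .$$

This gives $z_A=16\sigma/5$ and $z_T=-2\sigma$, so both variables violate a bound. Their mixed Hessian entry is exactly

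$$\beta_A\beta_T+\eta\alpha_A\alpha_T+(\beta_A-2\alpha_A)(\beta_T-2\alpha_T)=40+0-40=0 .$$

Saturation changes only these two variables. Each of their gradients therefore has the sign of its own change, and both pass the test in step 3. The new working set has $u_A=3\sigma$ and $u_E=4\sigma/5$, with the switches unchanged. It represents $(s,-\sigma)$.

*Stopping.* If $S$ is released, then $\sigma=1$. Its gradient is $-80$ at its lower bound and $-30$ at its upper bound, so it flips and $x=-6$. The pull of $H$ is now $40.6$, and all others are at most $36$. Since $g_H=-30.6$ at its upper bound, $H$ flips and $x=94$.

From then on $y=O(\varepsilon)$, and $x$ is $94$ or $84$ according to the position of $S$. Thus $g_H<0$, while the gradients of $A$, $E$, $T_\pm$, $S$ and all switches are positive. The variables $A$ and $E$ are already at their lower bounds. Those of $T_\pm$, $S$ and the switches that are at upper bounds flip down once each, and the algorithm terminates.

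If the machine never stops, the simulation continues forever. Lemma 3 completes the proof. ■

## VI. EXAMPLES

### A. Seven Actuators and One Virtual Control

For $m=2$, the problem of Proposition 2 has the following data in addition to variable $0$.

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| range of $x_j$ | $[0,9]$ | $[0,18]$ | $[-9,0]$ | $[-81,0]$ | $[-162,0]$ | $[0,81]$ |
| $\theta_j$ | $13.5$ | $-4.5$ | $-4.5$ | $-121.5$ | $40.5$ | $40.5$ |

The hot start has $r=-252$. Both algorithms flip the variables in the order

$$1,2,3,4,5,\;1,2,1,3,\;4,2,3,6,\;1,2,1,3,$$

producing the residuals

$$-243,-225,-216,-135,27,\;18,0,9,0,\;-81,-63,-54,27,\;18,0,9,0 .$$

The block $1,2,1,3$ appears twice, as in the proof. The run takes $35$ iterations, whereas the cold-started modified algorithm needs at most $8$ by Proposition 1.

### B. Discussion

The exponential path does not depend on the term involving $W_u$. Omit variable $0$ and use the cost

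$$\tfrac12r^2+\tfrac12\Big(\delta\sum_j\theta_jx_j-1/\delta\Big)^2 .$$

Its gradient is $b_j(r-\theta_j+O(\delta^2))$, so the same flips occur for small $\delta>0$. Hence a least squares matrix with only *two rows* suffices for an exponential run from the vertex of lower bounds. This applies to any method that releases the largest pull and minimizes along the resulting edge, such as that of Stark and Parker [11].

Proposition 3 shows that the bound $2n-1$ in [2] does not hold in general. The argument given there counts the removal of one group of wrongly added constraints, but does not prevent further wrong additions. In the construction above, $A$ is added with the effect of restarting the computation at every phase change.

The constructions use many actuators and widely different scales. They do not contradict the measurements for four actuators in [2], and no claim is made about floating-point runs or rules that normalize the multipliers. For a particular small system, iteration counts of the classical algorithm can be certified offline [12]. Any exact certification procedure for the modified algorithm that covers all $n$ must solve a PSPACE-hard problem, even for $k=2$ and a single value of $v$.

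## VII. CONCLUSIONS

A small number of virtual controls does not by itself make active set allocation fast in the worst case. With one virtual control, the cold-started modified algorithm has a linear iteration bound, and on suitably scaled problems it is exponentially faster than both the classical algorithm and its own hotstarted version. With two virtual controls that guarantee is lost, and termination from a cold start is PSPACE-complete.
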